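# The Abel Means in Gaussian Deconvolution: Exact Minimax Asymptotics over Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rooney's inversion formula recovers a density from its Gaussian convolution as the limit, as $\tau\to1$, of the Abel means of a series of derivatives. We ask how accurately these means can be estimated at a point, when only the error variance and an upper bound for the density are known. For every sequence $\tau_n\to1$ we find the asymptotic minimax risk in closed form. It tends to zero if and only if $(1-\tau_n)\log n\to\infty$, and it is then attained by a linear combination of $O(\log n)$ derivative estimates with an explicit signed kernel. For fixed $\tau$ we find the order of the risk and the exact asymptotic length of the shortest equal-tailed confidence interval of fixed length.

**Key words:** Deconvolution; Abel summation; Exact minimax constant; Kernel derivative estimates; Blaschke factors; Harmonic measure.

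## 1. INTRODUCTION

Deconvolution with Gaussian error has been studied mostly under smoothness assumptions on the unknown density. This paper concerns what can be recovered without them. Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+Z,$$
where $X$ has unknown density $f$, and $Z\sim N(0,\sigma^2)$ is independent of $X$ with $\sigma$ known. Let $g$ be the density of $Y$ and $\gamma_s$ the $N(0,s)$ density. For $0<\tau<1$ put $\delta=1-\tau$ and
$$f_\tau(x)=\sum_{k=0}^\infty a_k\,g^{(2k)}(x),\qquad a_k=\frac{(-\sigma^2\tau)^k}{2^kk!}.\tag{1.1}$$
These are the Abel means of Rooney (1957). Termwise Fourier inversion gives $f_\tau=f*\gamma_{\sigma^2\delta}$, so $\tau$ is the fraction of the error variance that has been removed.

Masry and Rice (1992) and Cho and Park (1996) estimate $f$ by inserting kernel estimates of the derivatives in a truncated series of this kind. Cho and Park compare their estimator with $f_{\tau_n}$, for $f$ bounded, and suggest $\tau_n=1-(\log n)^{-\beta}$ with any $\beta>0$. This raises the question of how well $f_{\tau_n}$ itself can be estimated, by any method.

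Let $\mathcal F_M$ be the class of densities bounded by $M$, and define
$$R_n(\tau)=\inf_{\hat f_n}\sup_{f\in\mathcal F_M}\big\{E_f(\hat f_n-f_\tau(x))^2\big\}^{1/2}.$$
We also use the criterion of Huber (1968). For $0<\alpha<1/2$, let $D_n(\tau,\alpha)$ be the infimum of those $d$ for which some estimator satisfies
$$P_f\{\hat f_n>f_\tau(x)+d\}\le\alpha,\qquad P_f\{\hat f_n<f_\tau(x)-d\}\le\alpha\qquad\text{for all }f\in\mathcal F_M.$$
We prove that, for fixed $M,\sigma,\alpha$ and every sequence $\tau_n=1-\delta_n\to1$,
$$R_n(\tau_n)\sim D_n(\tau_n,\alpha)\sim\frac{S(\delta_n\log n)}{\pi\Big(\sigma\delta_n\sqrt{\log n}+\sqrt{\sigma^2\delta_n^2\log n+(2M)^{-2}}\Big)},\tag{1.2}$$
where
$$S(\lambda)=\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\lambda/2}.$$
For fixed $\tau$ we show that both quantities are of order $n^{-\delta/2}(\log n)^{-1/2}$, and we find the exact constant for $D_n$.

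For fixed $\tau$ the problem is one of density estimation with both classical and Berkson errors, studied by Delaigle (2007). Butucea and Tsybakov (2008) obtained exact constants over ellipsoids of supersmooth densities when the exponent of the density is smaller than that of the error. In their setting the sinc kernel is optimal. Here the two exponents are equal. Their variance bound gives the order of our upper bound for fixed $\tau$, but not the constant.

Butucea and Comte (2009) and Pensky (2017) treated general linear functionals of $f$. For a fixed Gaussian functional and an $L_2$ ball, Pensky's upper bound on the mean squared error has order $n^{-\delta}(\log n)^{-1/2}$, and her lower bound is smaller by a power of $\log n$. Theorem 3.2 closes this gap: the order is $n^{-\delta}(\log n)^{-1}$. Ignatiadis and Wager (2022) compute confidence intervals for linear functionals by numerical optimization. Recently, Kim and Sen (2026) obtained optimal polynomial exponents for a Gaussian-smoothed mixing density in $L_2$, with unknown smoothing variance and under further conditions on the mixing law. We know of no earlier exact constant for $f_\tau$, with $\tau$ fixed or tending to one.

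Several of our tools come from earlier work. The duality between affine estimators and two-point bounds was developed by Donoho and Liu (1991) and Polyanskiy and Wu (2019). Two-valued extremal densities are familiar from Markov's moment problem (Akhiezer and Krein 1962), and are related to the extremal signatures of Littmann and Spanier (2016). Section 3 uses a weighted form of the three-lines argument, which Polyanskiy, Suresh and Wu (2017) applied to find rates in a discrete mixture model.

## 2. ESTIMATOR

Replacing $X$ by $(X-x)/\sigma$ changes $M$ to $\sigma M$ and multiplies the target by $\sigma$. We therefore take $x=0$ and $\sigma=1$ in all constructions and proofs.

Write $\phi_V(t)=\int e^{itx}V(x)dx$, let $c_s(x)=s/\{\pi(s^2+x^2)\}$ be the Cauchy density, and let $N$ be a standard normal variable with distribution function $\Phi$. The Fourier series of $\operatorname{sgn}\cos$ gives
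$$S(\lambda)=\frac\pi4E\operatorname{sgn}\cos(\sqrt\lambda N).$$
The function $S$ is positive and continuous on $[0,\infty)$, with $S(0)=\pi/4$ and $S(\lambda)\sim e^{-\lambda/2}$ as $\lambda\to\infty$.

We begin with two standard facts.

**Lemma 2.1.** (a) Let $f^\pm\in\mathcal F_M$ satisfy $f^+_\tau(0)-f^-_\tau(0)=2\Delta>0$. Let $P^\pm$ be the corresponding laws of the sample and $\Gamma_n=\int\min(dP^+,dP^-)$. Then $R_n^2\ge\Gamma_n\Delta^2$. If $\Gamma_n>2\alpha$, then $D_n\ge\Delta$.

(b) Let $H$ be bounded and continuous on the closed strip between $\mathbb R$ and $\mathbb R+iy$, and analytic inside. For real $t$ and $s>0$,
$$(e^{it\cdot}H)*\gamma_s(x)=e^{itx-ty+y^2/(2s)}\,E\big[e^{i(t-y/s)\sqrt sN}H(x+\sqrt sN+iy)\big].$$
For $y=st$ the right side is $e^{itx-st^2/2}EH(x+\sqrt sN+ist)$.

**Proof.** (a) The average of the two squared errors is always at least $\Delta^2$. If $d<\Delta$, the events $\{\hat f_n<f_\tau^+(0)-d\}$ and $\{\hat f_n>f^-_\tau(0)+d\}$ cover the sample space. Their probabilities under $P^+$ and $P^-$ respectively then add up to at least $\Gamma_n$.

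(b) Move the path in $\int\gamma_s(v)e^{it(x+v)}H(x+v)dv$ to $\mathbb R+iy$. ∎

The next result is Theorem 1 and formula (3.3) of Carneiro, Littmann and Vaaler (2013), after a change of scale.

**Proposition 2.2.** For all $\delta,T>0$ there is a real $V\in L_1$, with $\phi_V=0$ outside $[-T,T]$, such that $\|\gamma_\delta-V\|_1=\frac4\pi S(\delta T^2)$.

This will give the best estimator when $\delta\log n$ stays bounded. In general the constraints $0\le f\le M$ and $\int f=1$ have to be used together. For a cut-off frequency $T\ge1$ put
$$m=\frac1{2M},\quad L=\delta T,\quad\lambda=\delta T^2,\quad b=\sqrt{L^2+m^2},\quad q=\frac m{b+L},\quad\ell=\frac L{b(b+L)},$$
and
$$\psi(x)=\arctan\frac{x+m}b+\arctan\frac{x-m}b,\qquad\theta(x)=\arctan\frac{x+m}b-\arctan\frac{x-m}b.$$
Then $0<\theta\le2\arctan(m/b)<\pi/2$. The function $p=M\theta/\pi$ is the convolution of $c_b$ with the uniform density on $[-m,m]$, so it is a density and $|\phi_p(t)|\le e^{-b|t|}$. Our least favourable pair is
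$$f^\pm(x)=M\cdot1\{\pm\cos(Tx+\psi(x))>\cos\theta(x)\}.\tag{2.1}$$

To study it, introduce the Blaschke factors of the upper half-plane
$$B_\pm(z)=\frac{b+i(z\pm m)}{b-i(z\pm m)},$$
and put $H_j=B_+^j-B_-^j$. On the real line $B_\pm=e^{i(\psi\pm\theta)}$. Direct calculation gives
$$B_\pm(iL)=\pm iq,\qquad H_1(z)=\frac{4ibm}{(b-i(z+m))(b-i(z-m))}.\tag{2.2}$$
Thus $|H_1(x+iy)|$ decreases in $y\ge0$. Since $|B_\pm|\le1$ there,
$$|H_j(x+iy)|\le j|H_1(x+iy)|\le2j\sin\theta(x)\le2\pi j\,p(x)/M.\tag{2.3}$$

**Lemma 2.3.** (a) We have $f^\pm\in\mathcal F_M$, and $\phi_{f^\pm}=\phi_p$ on $[-T,T]$.

(b) For $s>0$,
$$(f^\pm-p)*\gamma_s(x)=\frac M\pi\sum_{j\ge1}\frac{(\pm1)^j}je^{-sj^2T^2/2}\operatorname{Im}\big[e^{ijTx}EH_j(x+\sqrt sN+isjT)\big].\tag{2.4}$$

(c) Let
$$\rho(x)=\frac1\pi\operatorname{Re}\Big[e^{iTx}\Big(\frac1{L-ix}+\frac{q^2}{L+ix}-\ell\Big)\Big].$$
Then $\int\rho f^-\le\int\rho f\le\int\rho f^+$ for all $f\in\mathcal F_M$. With an absolute constant in the remainder,
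$$\int\rho f^\pm=\pm\frac{1+O(e^{-\lambda/2})}{\pi(L+b)}.$$

**Proof.** The Fourier series of the indicator of an arc of half-length $\theta$ gives
$$f^\pm-p=\frac{2M}\pi\sum_{j\ge1}(\pm1)^j\frac{\sin j\theta}j\cos j(Tx+\psi)=\frac M\pi\sum_{j\ge1}\frac{(\pm1)^j}j\operatorname{Im}[e^{ijTx}H_j(x)].\tag{2.5}$$
The functions $Tx+\psi\pm\theta$ are strictly increasing, so (2.5) holds outside a countable set. Its partial sums are uniformly bounded, because those of $\sum j^{-1}\sin ju$ are. Hence it may be integrated termwise against any integrable function. With Lemma 2.1(b), this proves (b).

(a) Let $V\in L_1$ be real, with $\phi_V=0$ outside $[-T,T]$. For $j\ge1$ the function $e^{ijTx}V$ belongs to the Hardy space $H^1$ of the upper half-plane. So does its product with $H_j$, which therefore has integral zero. Thus
$$\int Vf^\pm=\int Vp.$$
Take $V(x)=(\sin\epsilon x/\epsilon x)^2$ and let $\epsilon\to0$. Fatou's lemma shows that $f^\pm$ is integrable, and dominated convergence then gives $\int f^\pm=1$. Since $V$ is arbitrary, the characteristic functions agree on $(-T,T)$, and by continuity also at $\pm T$.

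(c) From $q^2=(b-L)/(b+L)$ we get $1-q^2=2b\ell$ and $L(1+q^2)=2b^2\ell$. Therefore
$$\frac1{L-ix}+\frac{q^2}{L+ix}-\ell=\ell\,\frac{(b+i(x+m))(b+i(x-m))}{L^2+x^2}=\frac{\ell e^{i\psi}}{\cos\theta}.$$
The last step uses $L^2+x^2=\operatorname{Re}[(b+i(x+m))(b-i(x-m))]$. Comparing with (2.1), we see that
$$f^\pm=M\cdot1\{\pm\rho>\ell/\pi\}.$$
Consequently $(\pm\rho-\ell/\pi)(f^\pm-f)\ge0$ for all $f\in\mathcal F_M$. Integrating and using $\int f^\pm=\int f$ gives the two inequalities.

To compute the extreme values, write
$$\pi\rho(x)=\int_T^\infty e^{-L(t-T)}\cos tx\,dt+q^2\int_{-\infty}^Te^{-L(T-t)}\cos tx\,dt-\ell\cos Tx.\tag{2.6}$$
This shows that $\rho-(e^\lambda+q^2e^{-\lambda})c_L$ is the Fourier transform of a finite signed measure on $[-T,T]$. By (a), its integral against $f^\pm-p$ vanishes. Poisson's formula gives $\int c_Le^{ijTx}H_j\,dx=e^{-j\lambda}H_j(iL)$. So by (2.2) and (2.5),
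$$\int\rho(f^\pm-p)=\pm(e^\lambda+q^2e^{-\lambda})\frac{2M}\pi\arctan(qe^{-\lambda})=\pm\frac{1+O(e^{-2\lambda})}{\pi(L+b)}.$$
Finally, $L|t-T|+b|t|\ge(\lambda+b|t|)/2$ and $\ell\le1/b$, so (2.6) yields
$$\pi\Big|\int\rho p\Big|\le\int e^{-L|t-T|-b|t|}dt+\ell e^{-bT}\le\frac5b\,e^{-\lambda/2}.$$
Since $L+b\le2b$, the proof is complete. ∎

We now choose a kernel whose bias is governed by $\rho$. Let
$$K(y)=\frac1\pi\int_0^T\big(1-q^2e^{-2L(T-t)}\big)\cos ty\,dt+\frac\ell\pi\cos Ty,\tag{2.7}$$
and define the estimator
$$\hat f_{n,v}=\sum_{k=0}^va_k\,\hat g_n^{(2k)}(0),\qquad\hat g_n(x)=\frac1n\sum_{i=1}^nK(x-Y_i).\tag{2.8}$$
The kernel is the sinc kernel with two corrections: a taper below the cut-off and a pure cosine at the cut-off. It is bounded but not integrable.

**Proposition 2.4.** If $\lambda\ge1$, then, with an absolute constant in the remainder,
$$\sup_{f\in\mathcal F_M}|E_f\hat f_{n,\infty}-f_\tau(0)|=\frac{e^{-\lambda/2}}{\pi(L+b)}\{1+O(\lambda^{-1})\}.$$
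Moreover, for every $f$,
$$(\operatorname{Var}_f\hat f_{n,\infty})^{1/2}\le\frac{e^{\tau T^2/2}}{\pi\sqrt n}\Big(\frac2{\tau T}+\frac1b\Big),\qquad|\hat f_{n,v}-\hat f_{n,\infty}|\le(T+2M)\,4^{-v}e^{2T^2}.$$

**Proof.** Summing the series gives $\hat f_{n,\infty}=n^{-1}\sum W(Y_i)$, where
$$\pi W(y)=\int_0^T\big(1-q^2e^{-2L(T-t)}\big)e^{\tau t^2/2}\cos ty\,dt+\ell e^{\tau T^2/2}\cos Ty.$$
The variance is at most $\|W\|_\infty^2/n$, and $t^2\le Tt$ on $[0,T]$. This gives the variance bound. The truncation bound follows from $\|K^{(2k)}\|_\infty\le(T+2M)T^{2k}$ and $\sum_{k>v}(T^2/2)^k/k!\le4^{-v}e^{2T^2}$.

The bias is $-\int rf$, where $r=\gamma_\delta-W*\gamma_1$. Explicitly,
$$\pi r(x)=\int_T^\infty e^{-\delta t^2/2}\cos tx\,dt+q^2\int_0^Te^{-\delta(2T-t)^2/2}\cos tx\,dt-\ell e^{-\lambda/2}\cos Tx.$$
Extend the second integral to $(-\infty,T]$ and subtract the added part. With $Q(x)=\int_0^\infty e^{-Lt-\delta t^2/2+itx}dt$, this gives
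$$r=\frac{e^{-\lambda/2}}\pi\operatorname{Re}\big[e^{iTx}(Q+q^2\bar Q-\ell)\big]-q^2e^{-2\lambda}\,c_{2L}*\gamma_\delta.$$
Now
$$Q(x)-\frac1{L-ix}=\frac1L\int_0^\infty h(s)e^{isx/L}ds,\qquad h(s)=e^{-s}\big(e^{-s^2/(2\lambda)}-1\big).$$
Here $h(0)=h'(0)=0$ and $\|h\|_1+\|h''\|_1=O(1/\lambda)$. Estimating directly for $|x|\le L$, and integrating by parts twice otherwise, shows that this difference is $O(c_L(x)/\lambda)$.

For $f\in\mathcal F_M$, both $\int fc_L$ and $\int f\,(c_{2L}*\gamma_\delta)$ are at most $\min\{M,1/(\pi L)\}\le1/b$. Hence
$$\int rf=e^{-\lambda/2}\Big\{\int\rho f+O\Big(\frac1{\lambda b}\Big)\Big\},\tag{2.9}$$
and Lemma 2.3(c) finishes the proof. ∎

**Theorem 2.5.** Fix $M,\sigma>0$ and $0<\alpha<1/2$. Let $0<\tau_n<1$ and $\tau_n\to1$. Then (1.2) holds. In particular, $R_n(\tau_n)\to0$ if and only if $\delta_n\log n\to\infty$. In that case the estimator (2.8) is asymptotically minimax for the rescaled problem if
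$$v\ge2\log n,\qquad T^2=\log n-\xi_n,\qquad\xi_n=\min\{\delta_n^{-1/2},(\log n)^{1/2}\}.$$

**Proof.** Put $\Psi(T)=S(\lambda)/\{\pi(L+b)\}$, so that the right side of (1.2) is $\Psi_n=\Psi(\sqrt{\log n})$. We have $\xi_n\to\infty$, $\delta_n\xi_n\to0$ and $\xi_n=o(\log n)$. Since $\log S$ is uniformly continuous,
$$\Psi\big(\sqrt{\log n\pm\xi_n}\big)\sim\Psi_n.$$
By passing to subsequences we may assume that $\delta_n\log n\to\lambda_0\in[0,\infty]$. If $\lambda_0<\infty$, then $L\to0$ and $\Psi_n\to2MS(\lambda_0)/\pi>0$. If $\lambda_0=\infty$, then $\Psi_n\to0$.

*Upper bound.* Take $T^2=\log n-\xi_n$. It suffices to find an estimator with absolute bias at most $(1+o(1))\Psi_n$ and standard deviation $o(\Psi_n)$, uniformly in $f$. This bounds $R_n$ directly and $D_n$ by Chebyshev's inequality.

Suppose $\lambda_0=\infty$. By Proposition 2.4, $\hat f_{n,\infty}$ has the required bias. Since $b=O(T)$, its standard deviation is $O(e^{-\xi_n/2}\Psi_n)$. Truncation at $v\ge2\log n$ changes it by $O(n^{-3/4})$, whereas $\Psi_n=n^{-o(1)}$.

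Suppose $\lambda_0<\infty$. Take $V$ from Proposition 2.2 and use the estimator
$$\frac1n\sum_{i=1}^nW(Y_i)+\frac M2\int(\gamma_\delta-V),\qquad W(y)=\frac1{2\pi}\int_{-T}^Te^{-ity+t^2/2}\phi_V(t)dt.$$
Since $W*\gamma_1=V$, its bias is $-\int(\gamma_\delta-V)(f-M/2)$, which is at most $2MS(\lambda)/\pi$ in absolute value. Since $|\phi_V|\le2$, its standard deviation is $O(n^{-1/2}e^{T^2/2}/T)=o(1)$.

*Lower bound.* Take $T^2=\log n+\xi_n$ and the pair (2.1). By (2.3) and (2.4) with $s=1$,
$$\Big|\frac{f^\pm*\gamma_1}{p*\gamma_1}-1\Big|\le2\sum_{j\ge1}e^{-j^2T^2/2}\le3e^{-T^2/2}=o(n^{-1/2}).$$
The $\chi^2$ divergences of $P^\pm$ from the law of the sample under $p$ therefore tend to zero, and $\Gamma_n\to1$. By Lemma 2.1(a) it remains to show that $\Delta\sim\Psi_n$.

If $\lambda_0<\infty$, then $\psi(\sqrt\delta N)\to0$ and $\theta(\sqrt\delta N)\to\pi/2$. Bounded convergence in (2.1) gives
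$$\Delta=\frac12E(f^+-f^-)(\sqrt\delta N)\to\frac M2E\operatorname{sgn}\cos(\sqrt{\lambda_0}N)=\frac{2M}\pi S(\lambda_0).$$

If $\lambda_0=\infty$, use (2.4) with $s=\delta$:
$$\Delta=\frac M\pi\sum_{j\ \rm odd}\frac{e^{-j^2\lambda/2}}j\operatorname{Im}EH_j(\sqrt\delta N+ijL).$$
By (2.2), $H_1(iL)=2iq$ and $|H_1'/H_1|\le2/m$ in the upper half-plane. Hence
$$E\big|H_1(\sqrt\delta N+iL)-2iq\big|\le2q\,E\big(e^{2\sqrt\delta|N|/m}-1\big)=o(q).$$
Also $j^{-1}|H_j(x+ijL)|\le|H_1(x+iL)|$, so the terms with $j\ge3$ contribute $O(Mqe^{-9\lambda/2})$. Thus $\Delta\sim2Mqe^{-\lambda/2}/\pi\sim\Psi_n$. ∎

## 3. FIXED ABEL PARAMETER

When $\tau$ is fixed, the bias and the standard deviation are of the same order. The half-plane is then replaced by the strip $\Sigma=\{0\le\operatorname{Im}z\le1\}$. Its lower edge corresponds to $f$, its upper edge to $g$, and the point $i\delta$ to $f_\tau(0)$. Let
$$\omega(z)=\frac{\sin\pi\delta}{2(\cosh\pi z-\cos\pi\delta)},\qquad\omega_0(u)=\omega(u),\qquad\omega_1(u)=-\omega(u+i)\qquad(u\in\mathbb R).$$
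The functions $\omega_0,\omega_1$ are the densities on the two edges of harmonic measure at $i\delta$, and their integrals are $1-\delta$ and $\delta$. Define the probability density $w$ and the constant $\kappa$ by
$$w=\frac{2\omega_0+\omega_1}{2-\delta},\qquad\kappa(\tau)=\exp\Big\{\int\omega_0\log(2w)+\frac12\int\omega_1\log\frac{2w\omega_1}\delta\Big\}.\tag{3.1}$$

**Lemma 3.1.** For every $\zeta>0$ there is a function $A$, continuous and zero-free on $\Sigma$ and analytic inside, such that
$$|A(u)|=2w(u),\qquad|A(u+i)|^2=\frac{2\zeta^2}\delta w(u)\omega_1(u),\qquad A_0:=A(i\delta)=\kappa(\tau)\zeta^\delta.\tag{3.2}$$
Moreover, $\log A$ is Lipschitz on $\Sigma$, and $|A(u+iy)|\asymp w(u)\asymp e^{-\pi|u|}$ uniformly on $\Sigma$.

**Proof.** Let $h_0,h_1$ be the logarithms of the prescribed moduli on the two edges. Both are $-\pi|u|+O(1)$ and have bounded first and second derivatives. Let $h(u,y)$ be their Poisson integral in the strip. It is a sum of two convolutions in $u$, with positive, exponentially decreasing kernels of total mass one. So $h_u$ and $h_{yy}=-h_{uu}$ are bounded.

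On each vertical segment, $h_y$ takes the bounded value $h_1(u)-h_0(u)$ somewhere. Hence $h_y$ is bounded as well. Take $A=\exp(h+i\tilde h)$, where $\tilde h$ is the harmonic conjugate vanishing at $i\delta$. Then $(\log A)'$ is bounded, and the assertions follow. ∎

**Theorem 3.2.** Fix $0<\tau<1$, $M,\sigma>0$ and $0<\alpha<1/2$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\varepsilon_n=n^{-\delta/2}/(\sigma\sqrt{\log n})$. Then
$$D_n(\tau,\alpha)\sim\kappa(\tau)\,z_\alpha^{\,\delta}\,\varepsilon_n,$$
and
$$0.56\,\kappa(\tau)\le\liminf\frac{R_n(\tau)}{\varepsilon_n}\le\limsup\frac{R_n(\tau)}{\varepsilon_n}\le\kappa(\tau).$$
The same holds for every class of distributions of $X$ which contains some $\mathcal F_M$. Examples are the densities in an $L_2$ ball centred at zero, and the class of all distributions.

**Proof.** Put $T=\sqrt{\log n}$ and $u=x/T$, and take $A$ from Lemma 3.1. All remainders below are uniform in $x$ and in the law of $X$.

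*Upper bound.* The function $U=2A_0\omega/A$ has one pole in $\Sigma$, at $i\delta$, with residue $1/(\pi i)$. By Lemma 3.1, $U$ and $U'$ are bounded away from the pole. Hence
$$H(z)=U(z)-\frac1{\pi(\delta+iz)}$$
is bounded and Lipschitz on $\Sigma$, and analytic inside. Let $\hat f_n=n^{-1}\sum W(Y_i)$, where
$$W(x)=\frac1\pi\int_0^Te^{\tau t^2/2}\cos tx\,dt-\sqrt n\,\varepsilon_n\operatorname{Re}\big[e^{-iTx}H(u+i)\big].$$
The substitutions $t=T\mp s/T$ and dominated convergence give
$$\int_0^Te^{\tau t^2/2-itx}dt=\sqrt n\,\varepsilon_ne^{-iTx}\Big\{\frac1{\tau-iu}+o(1)\Big\},$$
$$\int_T^\infty e^{-\delta t^2/2-itx}dt=\varepsilon_ne^{-iTx}\Big\{\frac1{\delta+iu}+o(1)\Big\}.$$
By Lemma 2.1(b) with $t=y=-T$, the convolution of $e^{-iTx}H(x/T+i)$ with $\gamma_1$ is $n^{-1/2}e^{-iTx}\{H(u)+o(1)\}$. Consequently
$$W(x)=-\sqrt n\,\varepsilon_n\big\{\operatorname{Re}[e^{-iTx}U(u+i)]+o(1)\big\},\tag{3.3}$$
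$$(\gamma_\delta-W*\gamma_1)(x)=\varepsilon_n\big\{\operatorname{Re}[e^{-iTx}U(u)]+o(1)\big\}.\tag{3.4}$$
From (3.2),
$$|U(u)|=A_0\frac{\omega_0(u)}{w(u)},\qquad\frac12|U(u+i)|^2=\frac{\delta A_0^2}{\zeta^2}\,\frac{\omega_1(u)}{w(u)}.$$
Put $I_j=E(\omega_j/w)(X/T)$ for $j=0,1$. By (3.1), $2I_0+I_1=2-\delta$ whatever the law of $X$.

By (3.4), the absolute bias is at most $\varepsilon_nA_0\{I_0+o(1)\}$. For the variance, square (3.3) at $x=Y$. Replacing $U(Y/T+i)$ by $U(X/T+i)$ costs $O(1/T)$ in expectation. The oscillating part of the square then carries the factor $Ee^{-2iTZ}=n^{-2}$. Thus the standard deviation $s_n$ of $\hat f_n$ satisfies
$$\zeta^2s_n^2\le\varepsilon_n^2A_0^2\{\delta I_1+o(1)\}.$$
Since $\sqrt{\delta I_1}\le(\delta+I_1)/2$, we obtain
$$|\text{bias}|+\zeta s_n\le\varepsilon_nA_0\Big\{I_0+\frac{I_1+\delta}2+o(1)\Big\}=\varepsilon_nA_0\{1+o(1)\}.\tag{3.5}$$
Taking $\zeta=1$ gives the upper bound for $R_n$.

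For $D_n$, take $\zeta>z_\alpha$, $\eta>0$ and $d=(A_0+2\eta)\varepsilon_n$. By (3.5), for large $n$ the two error probabilities are at most
$$P\{\pm(\hat f_n-E\hat f_n)>\zeta s_n+\eta\varepsilon_n\}.$$
If $s_n\le\sqrt\alpha\,\eta\varepsilon_n$, this is at most $\alpha$ by Chebyshev's inequality. Otherwise, by (3.3), $(\hat f_n-E\hat f_n)/s_n$ is a sum of independent centred terms that are uniformly $O(n^{-1/2})$. The Berry–Esseen theorem then gives the bound $\Phi(-\zeta)+O(n^{-1/2})$, which is eventually below $\alpha$. Now let $\zeta\downarrow z_\alpha$ and $\eta\downarrow0$.

*Lower bound.* We have
$$\frac1{w(z)}=\frac{2(2-\delta)}{\sin\pi\delta}\cdot\frac{\cosh^2\pi z-\cos^2\pi\delta}{3\cosh\pi z+\cos\pi\delta}.$$
For $0\le\operatorname{Im}z\le1/3$, the last denominator has real part at least $\frac12\cosh(\pi\operatorname{Re}z)$. Hence $J=A/(2w)$ is bounded and continuous on this narrower strip, and analytic inside. On the real line $|J|=1$.

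Fix an integer $k\ge2$, put $\mu=1-1/k$, and define
$$\tilde f^\pm(x)=\frac1T\Big\{w(u)+\sum_{j=1}^{k-1}(\pm1)^j\Big(1-\frac jk\Big)\operatorname{Re}\big[e^{ijTx}A(u)J(u)^{j-1}\big]\Big\}.$$
This is $w(u)/T$ times a Fejér kernel evaluated at $\arg(\pm e^{iTx}J(u))$. So $0\le\tilde f^\pm\le kw(u)/T$.

To find the total mass, move the path of integration to $\operatorname{Im}u=1$ for $j=1$ and to $\operatorname{Im}u=1/3$ for $j\ge2$. This gives $\int\tilde f^\pm=1+O(n^{-2/3})$. Let $f^\pm$ now denote the normalized functions. They belong to $\mathcal F_M$ for large $n$.

For $s\in\{\delta,1\}$ apply Lemma 2.1(b) to each term, with $y=sT$ for $j=1$ and $y=sT/3$ for $j\ge2$. In the latter case the exponential factor has modulus
$$\exp(-jsT^2/3+sT^2/18)\le n^{-11s/18}=O(n^{-s/2}/T).$$
Since $\log A$ and $\log w$ are Lipschitz, we obtain
$$T\,f^\pm*\gamma_s(x)=w_s(u)\pm\mu n^{-s/2}\operatorname{Re}[e^{iTx}A(u+is)]+O\big(n^{-s/2}w(u)/T\big).\tag{3.6}$$
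Here $w_s(u)=Ew(u+\sqrt sN/T)=w(u)\{1+O(1/T)\}$ is the same for both signs.

Taking $s=\delta$ and $x=0$ gives $\Delta\sim\mu A_0\varepsilon_n$. Taking $s=1$ and writing $g^\pm=f^\pm*\gamma_1$ gives
$$\Lambda(x):=\frac{g^+(x)}{g^-(x)}-1=\frac{2\mu}{\sqrt n}\Big\{\frac{\operatorname{Re}[e^{iTx}A(u+i)]}{w(u)}+o(1)\Big\}.$$
Thus $\Lambda=O(n^{-1/2})$ uniformly and $\int\Lambda g^-=0$. By the Riemann–Lebesgue lemma and (3.2),
$$n\int\Lambda^2g^-\to4\mu^2\int\frac{|A(u+i)|^2}{2w(u)}du=4\mu^2\zeta^2.$$
Expanding $\sum\log(1+\Lambda(Y_i))$ to second order shows that, under $P^-$, the log likelihood ratio converges in law to $N(-2\mu^2\zeta^2,4\mu^2\zeta^2)$. Hence
$$\Gamma_n=E^-\min(1,dP^+/dP^-)\to2\Phi(-\mu\zeta).$$

For $\zeta=z_\alpha$ this limit exceeds $2\alpha$, so Lemma 2.1(a) gives $\liminf D_n/\varepsilon_n\ge\mu\kappa z_\alpha^\delta$. For $\zeta=1$ it gives $\liminf R_n/\varepsilon_n\ge\mu\kappa\{2\Phi(-\mu)\}^{1/2}$. Let $k\to\infty$, and note that $\{2\Phi(-1)\}^{1/2}>0.56$.

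The upper bounds used no assumption on the law of $X$, which proves the last assertion. ∎

## 4. EXAMPLES

First take $\tau_n=1-(\log n)^{-\beta}$, as in Cho and Park (1996). Theorem 2.5 gives
$$R_n(\tau_n)\sim\begin{cases}\dfrac{(\log n)^{\beta-1/2}}{2\pi\sigma}\exp\{-\tfrac12(\log n)^{1-\beta}\},&0<\beta<\tfrac12,\\[3mm]\dfrac{\exp\{-\frac12\sqrt{\log n}\}}{\pi\big(\sigma+\sqrt{\sigma^2+(2M)^{-2}}\big)},&\beta=\tfrac12,\\[4mm]\dfrac{2M}\pi\exp\{-\tfrac12(\log n)^{1-\beta}\},&\tfrac12<\beta<1,\\[3mm]2MS(1)/\pi\approx0.384M,&\beta=1,\\[1mm]M/2,&\beta>1.\end{cases}$$
There are two transitions. For $\beta<1/2$ the asymptotic risk does not depend on $M$, and for $\beta>1/2$ it does not depend on $\sigma$. At $\beta=1$ uniform consistency is lost, and for $\beta>1$ the constant estimator $M/2$ is asymptotically minimax.

Next we show the effect of the two corrections in (2.7). Assume $\delta_n\to0$ and $\delta_n\log n\to\infty$, and use the sinc kernel with the same cut-off $T$. The proof of (2.9) applies with $\rho$ replaced by
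$$\rho_0(x)=\frac{L\cos Tx-x\sin Tx}{\pi(L^2+x^2)}.$$

If $L\to\infty$, then $|\rho_0|\le1/(\pi L)$, and for each $\eta>0$ the set $\{\rho_0>(1-\eta)/(\pi L)\}$ has measure tending to infinity. So the maximal bias is asymptotically $2R_n$.

If $L\to0$, let $f=M$ on $\{x\in[L,m]:\sin Tx<-1/2\}$ and put the remaining mass far away. Since $LT\to\infty$, the integral $\int\rho_0f$ is at least a constant multiple of $\log(1/L)$. Thus for $1/2<\beta<1$ this sinc estimator loses a factor of order at least $\log\log n$.

Finally take $\tau=1/2$, so that half of the error variance is removed. Then $w(u)=1/\cosh\pi u$ and $\omega_0=\omega_1=w/2$. Also
$$\int w\log w=\frac1\pi\int_{-\pi/2}^{\pi/2}\log\cos t\,dt=-\log2.$$
Hence $\kappa(1/2)=2^{-1/4}$, and
$$D_n(\tfrac12,\alpha)\sim\frac{\sqrt{z_\alpha}}{\sigma(2n)^{1/4}\sqrt{\log n}}.$$

## 5. DISCUSSION

When $\tau_n\to1$ and the Abel mean can be estimated consistently over $\mathcal F_M$, deconvolution by differentiation attains the exact minimax constant. Our estimator keeps the coefficients $a_k$ of Cho and Park (1996) and replaces their nonnegative kernel by (2.7). The failure for $\beta\ge1$ concerns uniformity over $\mathcal F_M$, and does not exclude consistency at a fixed continuous density.

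For fixed $\tau$ we have the exact constant for $D_n$, but the constant for $R_n$ only within a factor of two. Its exact value remains open. We have also taken $M$ and $\sigma$ as known and imposed no tail condition. The least favourable densities used here have heavy tails or spread out as $n$ grows, so the lower bounds do not automatically extend to classes with a fixed moment bound.
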